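\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The work--time trade-off of distributed stochastic projection-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies constrained finite-sum optimization over $m$ agents, each holding a convex average of $n$ smooth and possibly non-convex functions. The distributed Frank-Wolfe method of Jiang, Zeng, Xie, Sun and Chen solves this problem with $\cO(n^{3/4}\kappa)$ component gradients per agent, where $\kappa$ is the normalized inverse accuracy. We separate two costs: the work $\cW$, which counts all component gradients, and the time $\cT$, which counts them when the agents run in parallel. A nested Frank-Wolfe algorithm is shown to need time $\cO(n+(1+n^{3/4}m^{-1/4})\sqrt\kappa)$. With a suitable parameter choice, it needs work $\cO(\min\{(mn)^{3/4},n\sqrt m\}\sqrt\kappa)$ for large $\kappa$. In both cases each agent makes $\cO(\kappa)$ linear minimizations and communicates in $\tilde\cO(\sqrt\kappa)$ rounds. Neither gradient bound can be improved by any randomized algorithm. Moreover, every algorithm obeys $\cW\cT^3\gtrsim n^3\kappa^2$, so the two optima are incompatible when $n\ll m\ll n^4$. The proposed algorithm attains the entire trade-off curve up to double-logarithmic factors.
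\end{abstract}

\section{Introduction}
Learning a sparse or low-rank model from data stored across a network leads to a finite-sum problem whose constraint set admits cheap linear minimization but costly projection. A solver then spends three resources: calls to an incremental first-order oracle (IFO), calls to a linear optimization oracle (LO), and communication rounds. Below, $m$ is the number of agents, $n$ is the number of samples per agent, $N=mn$, and $\kappa=LD^2/\epsilon$ for smoothness $L$, diameter $D$ and accuracy $\epsilon$.

Distributed Frank-Wolfe (FW) methods avoid projections. The DenFW algorithm \cite{wai} takes $\cO(\kappa)$ iterations with exact local gradients. Jiang et al. \cite{jiang} added variance reduction, and their DstoFW algorithm makes $\cO(n^{3/4}\kappa)$ IFO calls per agent when the local functions are convex. This was lowered to $\tilde\cO(n+\sqrt{n/m}\,\kappa)$ in \cite{dvr}, in line with the centralized bound of \cite{sarah}. Conditional gradient sliding \cite{cgs} was brought to networks in \cite{dcgs,ipds}. With exact local gradients, the method of \cite{ipds} makes $\cO(n\sqrt\kappa)$ IFO calls per agent, at the price of $\cO(\kappa^2)$ LO calls. On one machine and for convex components, \cite{arcs} obtains $\tilde\cO(N+\sqrt{N\kappa})$ IFO calls with $\tilde\cO(N^2+N\kappa)$ LO calls.

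More is known when projections are allowed. For convex components, the leading term $\sqrt{N\kappa}$ is attainable \cite{katyusha,vrada} and optimal \cite{ws}. If only the sum is convex, it becomes $N^{3/4}\sqrt\kappa$ \cite{kx}, which is optimal for linear-span methods under average smoothness \cite{zg}. A decentralized method for strongly convex sums of non-convex functions, with a factor $n^{3/4}$ per agent, appears in \cite{liulow}. Lower bounds under individual smoothness for non-convex objectives were recently given in \cite{dwh}, and lower bounds for parallel oracle queries in \cite{graph}.

Two questions remain. First, the convex theorem of \cite{jiang} assumes that each \emph{local function} is convex, which lies between convexity of the components and convexity of the sum. One can treat the problem as a sum of $N$ non-convex terms or of $m$ expensive convex terms, and the results above do not say whether the two-level structure allows anything better. Second, an agent processes its samples one at a time. An algorithm that saves IFO calls by leaving most agents idle may therefore be slow, and it is unclear whether one algorithm can be both economical and fast.

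This paper answers both questions. Its contributions are the following.
\begin{itemize}
\item[(1)] We design a distributed nested FW algorithm, DnestFW. It reduces the IFO calls per agent from $\cO(n^{3/4}\kappa)$ in \cite{jiang} to $\cO(n+n^{3/4}m^{-1/4}\sqrt\kappa)$ and the communication rounds from $\cO(\kappa)$ to $\tilde\cO(\sqrt\kappa)$, while keeping $\cO(\kappa)$ LO calls. For $m>n$, one parameter exchanges parallel time $\cT$ for a further saving in total work $\cW$.
\item[(2)] We prove lower bounds for all randomized algorithms on problems with convex local functions. They identify the least work and the least time, and they include the inequality $\cW\cT^3\gtrsim n^3\kappa^2$. We are not aware of an earlier trade-off of this kind for distributed finite sums.
\item[(3)] We show that whatever pair $(\cW,\cT)$ some algorithm attains, even with free projections and free communication, DnestFW attains it as well, up to double-logarithmic factors.
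\end{itemize}

Section \ref{design} states the problem and the algorithm, and Section \ref{results} lists the results. Section \ref{analysis} proves them, with two technical proofs deferred to Section \ref{append}. Section \ref{concl} concludes.

\subsection{Mathematical notations \& multi-agent graphs}
We write $[n]=\{1,\dots,n\}$ and $\Lambda(x)=\ln\ln(16+x)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\otimes$ is the tensor product. In our results, $\cO$, $\Theta$, $\lesssim$ and $\gtrsim$ hide absolute constants only, while $\tilde\cO$ also hides logarithms and network factors.

The agents are the nodes of a connected undirected graph with a symmetric doubly stochastic weight matrix $W$. One communication round is one multiplication by $W$. Let $\lambda_W=\|W-\mathbf1\mathbf1^\top/m\|$.

\section{Problem description and algorithm design}\label{design}
Consider
\begin{align}\label{prob}
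\min_{x\in\Omega}F(x),\qquad F=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1{n_i}\sum_{j=1}^{n_i}f_{i,j},
\end{align}
where $\Omega\subset\R^d$ and only agent $i$ can evaluate the functions $f_{i,j}$. Let $n=\max_i n_i$ and $N=mn$, and let $x^*$ be a minimizer.

Algorithm \ref{alg} has three loops: epochs $s$, stages $t$ and steps $k$. Epoch $s$ has a weight $a_s>0$, and $A_s=a_1+\dots+a_s$ with $A_0=0$. It consists of $p$ stages of $q$ steps, and it is either \emph{full} or \emph{partial}. The integers $p$, $q$ and the batch size $\beta$ depend on the epoch and are fixed by Sampling Rule 1 in Section \ref{results}. The total number of steps is denoted by $K$. Within an epoch, put
\begin{align}\label{weights}
b=b_t=\frac{2t\,a_s}{p(p+1)},\qquad C_t=\frac{t(t+1)A_s}{p(p+1)},\qquad \omega_k=\frac{2k}{q(q+1)}.
\end{align}
Then $\sum_tb_t=a_s$, $\sum_k\omega_k=1$ and $C_t=C_{t-1}+bA_{s-1}/a_s+b$.

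The number $q+1$ is a power of two, and each stage is divided into \emph{phases}. Let $\ell_0=\log_2(q+1)$ and $\ell_\nu=\lfloor4\ell_{\nu-1}/5\rfloor$, and let $J$ be the first index with $\ell_J=0$. Put $\tau_\nu=2^{-\ell_\nu}$ and $k_\nu=(q+1)\tau_\nu$, so that $k_0=1$ and $k_J=q+1$. Phase $\nu\in[J]$ consists of the steps $k_{\nu-1}\le k<k_\nu$.

After agent $i$ has formed its query point $y_i^k$, it uses the following operations. All random draws are independent.

\textit{Snapshot step:} In a full epoch, at $k=1$ the agent sets $l_i=1$, $w_i=y_i^1$ and $g_i=\nabla f_i(w_i)$. In a partial epoch, at the first step of each phase $\nu$ it draws $l_i$ uniformly from the set $H_\nu$ of integers in $(k_{\nu-1}/2,k_{\nu-1}]$, and a Bernoulli variable $\chi_i$ of mean $\pi_\nu=\sqrt{\tau_\nu}/p$. It then sets
\begin{align}\label{snap}
w_i=y_i^{l_i},\qquad g_i=\nabla f_i(\tilde x_i)+\frac{\chi_i}{\pi_\nu}\big[\nabla f_i(w_i)-\nabla f_i(\tilde x_i)\big],
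\end{align}
where $\tilde x_i$ is its iterate at the start of the epoch. At all other steps $l_i,w_i,g_i$ are unchanged.

\textit{Variance reduction step:} The agent draws a Bernoulli variable $\chi_i'$ of mean $\pi'=\min\{1,\beta/m\}$ and a multiset $S_i$ of $\lceil\beta/m\rceil$ independent uniform indices from $[n_i]$. It sets
\begin{align}\label{vr}
v_i^k=g_i+\frac{\chi_i'}{\pi'|S_i|}\sum_{j\in S_i}\big[\nabla f_{i,j}(y_i^k)-\nabla f_{i,j}(w_i)\big].
\end{align}
In \eqref{snap} and \eqref{vr}, gradients multiplied by zero are not computed.

\textit{Frank-Wolfe step:} Given $c\in\R^d$, the routine ${\rm FW}(c)$ runs the FW method with exact line search on $\frac12\|u-c\|^2$ over $\Omega$. It returns the first iterate $\check u$ with
\begin{align}\label{gap}
\max_{u\in\Omega}\langle\check u-c,\check u-u\rangle\le D^2/K.
\end{align}

\textit{Average consensus step:} Vectors are mixed by a matrix $P$ that is a polynomial in $W$.

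\begin{algorithm}
\caption{Distributed nested FW algorithm (DnestFW) on agent $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a common point $x^0\in\Omega$. Set $x_i=z_i=x^0$.
\For{$s=1,\dots,S$}
\State Set $\tilde x_i=x_i$ and compute $\nabla f_i(\tilde x_i)$.
\For{$t=1,\dots,p$}
\State Set $u_i^0=\hat u_i^0=z_i$ and $\psi_i(u)=\big(C_{t-1}x_i+\frac{bA_{s-1}}{a_s}\tilde x_i+bu\big)/C_t$.
\For{$k=1,\dots,q$}
\State $y_i^k=\psi_i\big(\frac{k-1}{k+1}\hat u_i^{k-1}+\frac2{k+1}u_i^{k-1}\big)$
\State \textit{Snapshot and variance reduction steps:} obtain $v_i^k$ from \eqref{vr}.
\State \textit{Average consensus step:} $d_i^k=\sum_jP_{ij}v_j^k$
\State \textit{Frank-Wolfe step:} $\check u_i^k={\rm FW}(c_i^k)$, where $c_i^k=\big(z_i+(q+k-1)u_i^{k-1}-qb\omega_kd_i^k/L\big)/(q+k)$
\State \textit{Average consensus step:} $u_i^k=\sum_jP_{ij}\check u_j^k$
\State $\hat u_i^k=\frac{k-1}{k+1}\hat u_i^{k-1}+\frac2{k+1}u_i^k$
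\EndFor
\State Set $x_i=\psi_i(\hat u_i^q)$ and $z_i=u_i^q$.
\EndFor
\EndFor
\State \textbf{Output:} $x_i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients are borrowed. Solving a projection inexactly by FW is conditional gradient sliding \cite{cgs}. The nested affine maps follow accelerated gradient sliding \cite{ags} and the contracting proximal method \cite{dn}. The estimator is a nested form \cite{snvrg} of SVRG \cite{svrg}, and the pull towards $\tilde x_i$ is the negative momentum of \cite{katyusha}. The epoch weights follow \cite{vrada}, and Chebyshev mixing is used as in \cite{scaman}.
\end{remark}

\begin{remark}
The new feature is that two sampling errors are handled on different time scales. The error from sampling components is renewed at every step and is controlled by smoothness. The error from sampling agents is controlled by local convexity, but renewing it makes the network wait for an exact local gradient. The phases allow this to happen only $J=\cO(\Lambda(q))$ times in $q$ steps.
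\end{remark}

\begin{table}[h]
\centering
\caption{Leading terms for convex local functions (logarithms and network factors omitted)}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithms & IFO time & IFO work & LO per agent & Rounds\\ \hline
DenFW \cite{wai} & $n\kappa$ & $mn\kappa$ & $\kappa$ & $\kappa$\\ \hline
DstoFW \cite{jiang} & $n^{3/4}\kappa$ & $mn^{3/4}\kappa$ & $\kappa$ & $\kappa$\\ \hline
DVRGTFW \cite{dvr} & $(1+\sqrt{n/m})\kappa$ & $\sqrt{mn}\,\kappa$ & $\kappa$ & $\kappa$\\ \hline
\cite{ipds}, exact local gradients & $n\sqrt\kappa$ & $mn\sqrt\kappa$ & $\kappa^2$ & $\kappa$\\ \hline
\textbf{DnestFW}, full mode & $(1+n^{3/4}m^{-1/4})\sqrt\kappa$ & $(mn)^{3/4}\sqrt\kappa$ & $\kappa$ & $\sqrt\kappa$\\ \hline
\textbf{DnestFW}, partial mode & $(1+n/\sqrt r)\sqrt\kappa$ & $(n\sqrt m+r^{3/2})\sqrt\kappa$ & $\kappa$ & $\sqrt\kappa$\\ \hline
\end{tabular}
\end{table}

\section{Convergence results}\label{results}
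This section states the guarantees of DnestFW and the matching lower bounds. Throughout, $\kappa=LD^2/\epsilon\ge1$.

\begin{assumption}\label{as1}
The set $\Omega$ is convex and compact, of diameter at most $D$. Every $f_{i,j}$ has an $L$-Lipschitz gradient on $\R^d$, and every $f_i$ is convex.
\end{assumption}

\textbf{Fact 1} \cite[Theorem 2.1.5]{nesterov}\textbf{:} Under Assumption \ref{as1}, for all $x,y$,
\begin{align}\label{coco}
\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big[f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big].
\end{align}

\begin{assumption}\label{as2}
The weight matrix satisfies $\lambda_W<1$.
\end{assumption}

\textbf{Sampling Rule 1:} In the \emph{full mode}, all epochs are full and $M=\sqrt N$. The \emph{partial mode} is available when $m>n$ and has a parameter $r\in[1,\sqrt N]$. Its first epoch is full, the others are partial, and $M=m$. In both modes,
\begin{align}\label{as}
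a_1=\min\{\sqrt N,6\kappa\},\qquad a_s=\min\big\{\tfrac18\sqrt{MA_{s-1}},\,6\kappa-A_{s-1}\big\}\quad(s\ge2),
\end{align}
and $S$ is the first index with $A_S=6\kappa$. Take $p=1$ in a full epoch and $p=\lceil a_s/\sqrt{rA_s}\rceil$ in a partial epoch. With $\rho=4a_s^2/(A_sp^2)$, let $q$ be the least integer such that $q\ge\max\{3,\sqrt{8\rho}\}$ and $q+1$ is a power of two, and let $\beta=\lceil768\rho^2/q\rceil$.

To specify $P$, let $G$ bound all $\|\nabla f_{i,j}\|$ on $\Omega$, and put
\begin{align}\label{delta}
\Xi=1+2K+2m,\qquad \delta^{-1}=7\kappa K\Xi\big(1+G/(LD)\big).
\end{align}
Take $P=\mathrm T_h(W/\lambda_W)/\mathrm T_h(1/\lambda_W)$, where $\mathrm T_h$ is the Chebyshev polynomial of degree $h=\lceil\ln(2m/\delta)/\ln(1+\sqrt{1-\lambda_W})\rceil$. If $\lambda_W=0$, take $P=W$.

The first theorem gives an error of order $1/K^2$ after $K$ steps, in place of the order $1/K$ in \cite{jiang}.

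\begin{theorem}\label{th1}
Under Assumptions \ref{as1}, \ref{as2} and Sampling Rule 1, DnestFW stops after $K=\cO(\sqrt\kappa)$ steps, and every agent outputs $x_i\in\Omega$ with $\E[F(x_i)]-F(x^*)\le\epsilon$. Each agent makes $\cO(\kappa)$ LO calls, and the number of communication rounds is
\[
\cO\Big(\sqrt{\frac{\kappa}{1-\lambda_W}}\,\ln\Big(2m\kappa\Big(1+\frac G{LD}\Big)\Big)\Big).
\]
\end{theorem}

An LO call returns a minimizer of a linear function over $\Omega$. An IFO call by agent $i$ takes $(j,x)$ and returns $(f_{i,j}(x),\nabla f_{i,j}(x))$. IFO calls are arranged in \emph{slots}. A slot contains at least one call and at most one call per agent, and its calls depend only on random bits and on the answers from earlier slots. We use two measures.
\begin{itemize}
\item[$\cdot$] The \emph{work} is the expected number of IFO calls of all agents.
\item[$\cdot$] The \emph{time} is the expected number of slots. LO calls and communication are counted separately.
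\end{itemize}

\begin{theorem}\label{th2}
Under Sampling Rule 1, the following bounds hold.

(1) Full mode: the work is $\cO(N+N^{3/4}\sqrt\kappa)$ and the time is $\cO\big(n+(1+n^{3/4}m^{-1/4})\sqrt\kappa\big)$.

(2) Partial mode: the work is $\cO\big(N\Lambda(m/n)+(n\sqrt m+r^{3/2})\sqrt\kappa\big)$ and the time is $\cO\big(\sqrt\kappa+\Lambda(r)\,n\,(1+\sqrt{\kappa/r})\big)$.

The expected number of calls of each agent is at most $1/m$ times the stated work bound.
\end{theorem}

For the lower bounds, all agents may share all information at no cost, know $\Omega$ completely, and query anywhere in $\R^d$. Fix $m,n,L,D,\epsilon$. A pair $(\cW,\cT)$ is \emph{attainable} if some randomized algorithm, on every problem of any dimension satisfying Assumption \ref{as1} with $n_1=\dots=n_m=n$, has work at most $\cW$ and time at most $\cT$, and outputs $x\in\Omega$ with $\E[F(x)]-F(x^*)\le\epsilon$.

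\begin{theorem}\label{th3}
Every attainable pair satisfies
\begin{align}
\cT&\gtrsim n+\sqrt\kappa,\label{lb1}\\
\cW&\gtrsim N+\min\{N^{3/4},n\sqrt m\}\sqrt\kappa,\label{lb2}\\
\min\{\cW,m\cT\}\,\cT^3&\gtrsim n^3\kappa^2.\label{lb3}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
(1) The least attainable time is $\Theta\big(n+(1+n^{3/4}m^{-1/4})\sqrt\kappa\big)$.

(2) If $m\le n$ or $\kappa\ge m\Lambda(m/n)^2$, the least attainable work is $\Theta\big(N+\min\{N^{3/4},n\sqrt m\}\sqrt\kappa\big)$.

(3) For every attainable pair $(\cW,\cT)$, DnestFW with a suitable mode and parameter has work $\cO(\cW+N\Lambda(m/n))$ and time $\cO(\Lambda(n)\cT)$. If $m\le n$, it has work $\cO(\cW)$ and time $\cO(\cT)$.
\end{corollary}

\begin{remark}
Table \ref{tab} compares the bounds. The term $n^{3/4}m^{-1/4}\sqrt\kappa$ is smaller than the bound of \cite{jiang} by the factor $m^{1/4}\sqrt\kappa$. It is also the geometric mean of the two terms $n$ and $\sqrt{n/m}\,\kappa$ of \cite{dvr}, so it never exceeds their sum. The full mode does not use \eqref{coco}, and needs only convexity of $F$ and smoothness of the $f_{i,j}$ on $\Omega$. Smoothness of the components is also used in the proofs of \cite{jiang}.
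\end{remark}

\begin{remark}
With projections, the two leading terms inside the minimum in \eqref{lb2} are obtained by applying \cite{kx} to the $N$ components and \cite{vrada} to the $m$ local functions. Inequality \eqref{lb2} shows that combining the two levels cannot reduce the work further. It does reduce the time. At the least work, the choice $r=(mn^2)^{1/3}$ gives a leading time term $(1+n^{2/3}m^{-1/6})\sqrt\kappa$, up to the factor $\Lambda(r)$, whereas $\sqrt\kappa$ successive exact local gradients take time $n\sqrt\kappa$.
\end{remark}

\begin{remark}
Let $n\le m\le n^3$ and let $\kappa$ be large. By \eqref{lb3}, a time-optimal algorithm exceeds the least work by a factor of order at least $(m/n)^{1/4}$. A work-optimal algorithm exceeds the least time by a factor of order at least $(m/n)^{1/12}$. For example, if $m=n^3$, the least time is of order $\sqrt\kappa$ and the least work is of order $n^{5/2}\sqrt\kappa$, but time $\cO(\sqrt\kappa)$ forces work of order $n^3\sqrt\kappa$.
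\end{remark}

\section{Theoretical analysis}\label{analysis}
We first show that the network averages follow a centralized recursion, then analyze that recursion, and finally prove the lower bounds. The averages over the agents of $x_i,\tilde x_i,z_i,y_i^k,u_i^k,\hat u_i^k,\psi_i$ are written without the index $i$. Let $\triangle F(x)=F(x)-F(x^*)$.

\subsection{Consensus analysis}
The first lemma is standard \cite{jaggi,cgs}.

\begin{lemma}\label{lemfw}
The routine ${\rm FW}(c)$ makes at most $5K+1$ LO calls.
\end{lemma}
\begin{proof}
Let $\Delta_l$ be the suboptimality after $l$ updates, and let $\Delta_l'\ge\Delta_l$ be the gap in \eqref{gap}. Line search gives $\Delta_{l+1}\le\Delta_l-\gamma\Delta_l'+\gamma^2D^2/2$ for all $\gamma\in[0,1]$. Induction with $\gamma=2/(l+2)$ yields $\Delta_K\le2D^2/(K+2)$. With $\gamma=1/K$, each later update made while $\Delta_l'>D^2/K$ gains at least $D^2/(2K^2)$. There are at most $4K$ such updates.
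\end{proof}

Let $\hat v^k$ be the vector obtained from $\frac1m\sum_iv_i^k$ by keeping all random draws and replacing the evaluation points $\tilde x_i,y_i^k,w_i$ by $\tilde x,y^k,y^{l_i}$. Put
\[
c^k=\big(z+(q+k-1)u^{k-1}-qb\omega_k\hat v^k/L\big)/(q+k).
\]

\begin{lemma}\label{lemcon}
The points $x_i,\tilde x_i,z_i,y_i^k,u_i^k,\hat u_i^k$ lie in $\Omega$, each within $\delta D$ of its average. Moreover,
\begin{align}\label{avggap}
\langle u^k-c^k,u^k-u\rangle\le2D^2/K\qquad\text{for all }u\in\Omega.
\end{align}
\end{lemma}
\begin{proof}
The matrix $P$ is symmetric and $P\mathbf1=\mathbf1$. Since $|\mathrm T_h|\le1$ on $[-1,1]$ and $\mathrm T_h(1/\lambda_W)\ge\frac12(1+\sqrt{1-\lambda_W})^h$, we have $|P_{ij}-1/m|\le\|P-\mathbf1\mathbf1^\top/m\|\le\delta/m$. Thus $P$ is non-negative and doubly stochastic. It follows that $u_i^k\in\Omega$, that $u^k=\frac1m\sum_j\check u_j^k$, and that
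\[
\|u_i^k-u^k\|=\Big\|\sum_j(P_{ij}-1/m)(\check u_j^k-x^0)\Big\|\le\delta D.
\]
The other points are convex combinations of $x^0$ and such vectors, with coefficients independent of $i$. This proves the first claim.

We have $1/\pi_\nu\le p\sqrt{q+1}\le K$ and $1/\pi'\le m$. Hence $v_i^k$ is a linear combination of component gradients whose coefficients have absolute sum at most $\Xi$. Consequently $\|d_i^k-\hat v^k\|\le\delta\Xi(G+LD)$. Since $b\omega_k\le6\kappa$, \eqref{delta} gives
\[
\|c_i^k-c^k\|\le\delta D+6\kappa\delta\Xi(G+LD)/L\le D/K.
\]
By \eqref{gap}, $\langle\check u_i^k-c^k,\check u_i^k-u\rangle\le2D^2/K$. The left side is convex in $\check u_i^k$, so averaging over $i$ proves \eqref{avggap}.
\end{proof}

\subsection{Convergence rate analysis}
Fix a stage. Let $x,z$ be the averages at its start and $x^+,z^+$ those at its end. The map $\psi$ has slope $\sigma=b/C_t$, and \eqref{weights} gives
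\begin{align}\label{bsig}
b\sigma\le\rho,\qquad bp\le2a_s.
\end{align}
Let $F_k(\cdot)=F(y^k)+\langle\nabla F(y^k),\cdot-y^k\rangle$, and define
\[
B_k=F(\tilde x)-F_k(\tilde x)\ge0,\qquad R=\frac1q\sum_{k=1}^q\|u^k-z\|^2,\qquad V=\sum_{k=1}^q\|u^k-u^{k-1}\|^2.
\]
Write $\hat v^k=\nabla F(y^k)+e^k+\zeta^k$. Here $e^k=0$ in a full epoch, and in phase $\nu$ of a partial epoch
\[
e^k=\frac1m\sum_i\Big(\frac{\chi_i}{\pi_\nu}-1\Big)\big[\nabla f_i(y^{l_i})-\nabla f_i(\tilde x)\big].
\]
The remainder $\zeta^k$ is the error made in estimating $\frac1m\sum_i[\nabla f_i(y^k)-\nabla f_i(y^{l_i})]$ by the samples in \eqref{vr}. It has mean zero given everything that precedes those samples. The vector $e^k$ is constant within a phase, and has mean zero given everything that precedes the stage.

\begin{proposition}\label{provar}
Under Assumptions \ref{as1}, \ref{as2} and Sampling Rule 1,
\begin{align}
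\frac{b^2}L\sum_k\omega_k^2\,\E\|\zeta^k\|^2&\le\frac L4\E[R],\label{var1}\\
\frac{qb^2}L\sum_k\omega_k^2\,\E\|e^k\|^2&\le\frac{bA_{s-1}}{a_s}\sum_k\omega_k\E[B_k].\label{var2}
\end{align}
\end{proposition}
\begin{proof}
See Section \ref{appvar}.
\end{proof}

Both right-hand sides cancel against negative terms in the next proof.

\begin{proposition}\label{prostage}
Under the same conditions,
\begin{align}\label{stage}
\E\big[C_t\triangle F(x^+)+L\|z^+-x^*\|^2\big]\le\E\Big[C_{t-1}\triangle F(x)+\frac{bA_{s-1}}{a_s}\triangle F(\tilde x)+L\|z-x^*\|^2\Big]+\frac{4qLD^2}K.
\end{align}
\end{proposition}
\begin{proof}
Let $\Gamma_k=\omega_1+\dots+\omega_k=k(k+1)/(q(q+1))$. We have $\Gamma_k\hat u^k=\Gamma_{k-1}\hat u^{k-1}+\omega_ku^k$ and $\psi(\hat u^k)-y^k=\frac{2\sigma}{k+1}(u^k-u^{k-1})$. Smoothness and $F_k\le F$ give
\[
\Gamma_kF(\psi(\hat u^k))\le\Gamma_{k-1}F(\psi(\hat u^{k-1}))+\omega_kF_k(\psi(u^k))+\frac{2L\sigma^2}{q^2}\|u^k-u^{k-1}\|^2.
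\]
Since $F_k$ is affine,
\[
C_tF_k(\psi(u^k))\le C_{t-1}F(x)+\frac{bA_{s-1}}{a_s}\big(F(\tilde x)-B_k\big)+bF(x^*)+b\langle\nabla F(y^k),u^k-x^*\rangle.
\]
Sum the first inequality over $k$, multiply by $C_t$, and use $C_t\sigma^2=b\sigma\le q^2/8$. This yields
\begin{align}\label{s1}
C_t\triangle F(x^+)\le C_{t-1}\triangle F(x)+\frac{bA_{s-1}}{a_s}\Big(\triangle F(\tilde x)-\sum_k\omega_kB_k\Big)+b\sum_k\omega_k\langle\nabla F(y^k),u^k-x^*\rangle+\frac L4V.
\end{align}

Put $\mu_k=1+k/q\in[1,2]$. Multiply \eqref{avggap} by $\mu_k$ and take $u=x^*$. The identity $2\langle\alpha-\alpha',\alpha-u\rangle=\|\alpha-\alpha'\|^2+\|\alpha-u\|^2-\|\alpha'-u\|^2$ then gives
\begin{align*}
\frac{b\omega_k}L\langle\hat v^k,u^k-x^*\rangle\le{}&\frac{\mu_{k-1}}2\|u^{k-1}-x^*\|^2-\frac{\mu_k}2\|u^k-x^*\|^2+\frac{\|z-x^*\|^2-\|u^k-z\|^2}{2q}\\
&-\frac12\|u^k-u^{k-1}\|^2+\frac{4D^2}K.
\end{align*}
As $u^0=z$ and $u^q=z^+$, summation gives
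\begin{align}\label{s2}
b\sum_k\omega_k\langle\hat v^k,u^k-x^*\rangle\le L\|z-x^*\|^2-L\|z^+-x^*\|^2-\frac L2(R+V)+\frac{4qLD^2}K.
\end{align}

Finally, $\E\langle\zeta^k,u^{k-1}-x^*\rangle=0$ and $\E\langle e^k,z-x^*\rangle=0$. By Young's inequality,
\begin{align*}
-b\omega_k\E\langle\zeta^k,u^k-x^*\rangle&\le\frac{b^2\omega_k^2}L\E\|\zeta^k\|^2+\frac L4\E\|u^k-u^{k-1}\|^2,\\
-b\omega_k\E\langle e^k,u^k-x^*\rangle&\le\frac{qb^2\omega_k^2}L\E\|e^k\|^2+\frac L{4q}\E\|u^k-z\|^2.
\end{align*}
Substitute $\nabla F(y^k)=\hat v^k-e^k-\zeta^k$ in \eqref{s1}, take expectations, and apply \eqref{s2}, these two bounds and Proposition \ref{provar}. All terms in $V$, $R$ and $B_k$ cancel, which leaves \eqref{stage}.
\end{proof}

We next count the loops, writing $p_s,q_s$ for the values in epoch $s$.

\begin{lemma}\label{lemcount}
In both modes, $S=\cO(1+N^{-1/4}\sqrt\kappa)$ and $K=\cO(\sqrt\kappa)$. In the partial mode, also $S=\cO(\Lambda(m/n)+\sqrt{\kappa/m})$ and $\sum_sp_s=\cO(1+\sqrt{\kappa/r})$.
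\end{lemma}
\begin{proof}
To bound $S$, assume $S\ge2$, so that $A_1=\sqrt N$. For $2\le s<S$ we have $A_s=A_{s-1}+\sqrt{MA_{s-1}}/8$. Hence, for any $M'\le M/64$,
\begin{align}\label{grow}
A_{s-1}\ge M'/9\quad\Longrightarrow\quad\sqrt{A_s}\ge\sqrt{A_{s-1}}+\sqrt{M'}/3.
\end{align}
The choice $M'=\sqrt N/64$ gives the first bound on $S$. In the partial mode take $M'=m/64$. From $A_s\ge\sqrt{M'A_{s-1}}$ we get $\ln(M'/A_s)\le2^{-s}\ln(m/n)$. So within $\cO(\Lambda(m/n))$ epochs the algorithm stops or $A_s\ge M'/9$, and \eqref{grow} gives the second bound.

Next, $\sum_sa_s/\sqrt{A_s}\le2\sqrt{A_S}=2\sqrt{6\kappa}$. Therefore $\sum_sp_s\le S+2\sqrt{6\kappa/r}=\cO(1+\sqrt{\kappa/r})$ in the partial mode, where we used $r\le\sqrt N$. In the full mode, $\sum_sp_s=S$. Since $q\le3+6\sqrt\rho$, we obtain $K=\sum_sp_sq_s\le3\sum_sp_s+12\sum_sa_s/\sqrt{A_s}=\cO(\sqrt\kappa)$.
\end{proof}

\textbf{Proof of Theorem \ref{th1}:}
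\begin{proof}
Sum \eqref{stage} over the stages of epoch $s$, using $C_0=0$, $C_p=A_s$ and $\sum_tb_t=a_s$. Then sum over the epochs. The final average $x$ satisfies
\[
6\kappa\,\E[\triangle F(x)]\le L\|x^0-x^*\|^2+4LD^2\le5LD^2,
\]
so $\E[\triangle F(x)]\le5\epsilon/6$. By Lemma \ref{lemcon} and \eqref{delta}, $F(x_i)-F(x)\le G\delta D\le\epsilon/7$. By Lemmas \ref{lemfw} and \ref{lemcount}, each agent makes at most $K(5K+1)=\cO(\kappa)$ LO calls. Each step applies $P$ twice, and the degree of $P$ gives the number of rounds.
\end{proof}

\textbf{Proof of Theorem \ref{th2}:}
\begin{proof}
We have $\rho\le4\sqrt N$ in a full epoch and $\rho\le4r$ in a partial epoch. There are three kinds of IFO calls.

The gradient at $\tilde x_i$ costs at most $n$ calls per agent and $n$ slots per epoch.

The snapshots of a full epoch cost the same. In a partial epoch, the $\tau_\nu$ are distinct powers of $1/2$, so $\sum_\nu\pi_\nu\le4/p$. The snapshots therefore cost each agent at most $4n$ expected calls per epoch. They take at most $Jn$ slots per stage, and $J=\cO(1+\ln\ell_0)=\cO(\Lambda(r))$.

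One variance reduction step costs each agent at most $4\beta/m$ expected calls and takes at most $2\lceil\beta/m\rceil$ slots. Over a stage, this is $\cO((q+\rho^2)/m)$ calls per agent and $\cO(q+\rho^2/m)=\cO(q+n)$ slots.

In the full mode, the work is thus $\cO(NS+K)$ and the time is $\cO(nS+K)$. In the partial mode, the work is $\cO(NS+K+r^2\sum_sp_s)$ and the time is $\cO(K+\Lambda(r)n\sum_sp_s)$. Lemma \ref{lemcount} and $r^2\le N$ complete the proof.
\end{proof}

\subsection{Lower bound analysis}
We build on the quadratic chain of Nesterov \cite{nesterov}, with its $t$th coordinate replaced by a tensor of order $t$. Each link of the chain is a weak signal spread over many components, an idea also used in \cite{dwh}.

A \emph{design} consists of a Euclidean space $E$, a unit vector $\theta\in E$, positive semidefinite operators $M_1,\dots,M_m$ on $E$, and vectors $\phi_{i,j}\in E$ that are eigenvectors of all these operators, such that
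\[
\frac1m\sum_iM_i=I,\qquad\frac1n\sum_j\phi_{i,j}=M_i\theta.
\]
Its \emph{size} is $\Upsilon=\max_i\|M_i\|+\max_{i,j}\|\phi_{i,j}\|$. A set of pairs $(i,j)$ is \emph{light} if the projection of $\theta$ onto the span of the corresponding $\phi_{i,j}$ has squared norm at most $1/2$.

Fix a design and an integer $T\ge1$. Let $\cH=\bigoplus_{t=0}^TE^{\otimes t}$, with $E^{\otimes0}=\R$ and elements $x=(x_0,\dots,x_T)$, and let $o=(1,0,\dots,0)$. With $\lambda=L/(2\Upsilon)$ and $\gamma=D/(2\sqrt{T+1})$, define
\[
f_{i,j}(x)=\frac\lambda2(x_0-\gamma)^2+\frac\lambda2\sum_{t=1}^T\Big[\langle x_t,(I\otimes M_i)x_t\rangle+\langle\theta,M_i\theta\rangle\|x_{t-1}\|^2-2\langle x_t,x_{t-1}\otimes\phi_{i,j}\rangle\Big],
\]
where $M_i$ acts on the last tensor factor. Let $Q_{i,j}$ be the Hessian of $f_{i,j}$. Its block-diagonal part has norm at most $2\lambda\max_i\|M_i\|$, because $\max_i\|M_i\|\ge1$. The rest has norm at most $2\lambda\|\phi_{i,j}\|$. So $f_{i,j}$ is $L$-smooth. With $\xi_t=x_t-x_{t-1}\otimes\theta$, averaging gives
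\[
f_i(x)=\frac\lambda2\Big[(x_0-\gamma)^2+\sum_t\langle\xi_t,(I\otimes M_i)\xi_t\rangle\Big],\qquad F(x)=\frac\lambda2\Big[(x_0-\gamma)^2+\sum_t\|\xi_t\|^2\Big].
\]
Thus every $f_i$ is convex. The minimum of $F$ is $0$, attained at the point $x_t=\gamma\theta^{\otimes t}$, which has norm $D/2$. Since $\|x_T-\gamma\theta^{\otimes T}\|\le|x_0-\gamma|+\sum_t\|\xi_t\|$,
\begin{align}\label{Flow}
F(x)\ge\frac\lambda{2(T+1)}\|x_T-\gamma\theta^{\otimes T}\|^2.
\end{align}

To cover arbitrary algorithms, we hide this problem in $\R^d=\cH\otimes\R^{d'}$, whose elements we view as matrices with $d'$ columns in $\cH$. For an orthogonal map $U$ of $\R^d$ and $Z=U^\top x$, put
\begin{align}\label{rot}
f_{i,j}^U(x)=f_{i,j}(Z_1)+\frac12\sum_{l=2}^{d'}\langle Z_l,Q_{i,j}Z_l\rangle,\qquad\Omega=\{x:\|x\|\le D/2\}.
\end{align}
This problem satisfies Assumption \ref{as1}. Its optimal value is $0$, and its objective at $x$ is at least $F(Z_1)$.

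For a run of an algorithm, let $\cK\subset\cH$ be the span of $o$ and of all products $\phi_{i_1,j_1}\otimes\dots\otimes\phi_{i_t,j_t}$, $t\le T$, whose pairs were called in strictly increasing slots.

\begin{lemma}\label{lemrot}
Fix a number $\tau\ge0$ and let $d'$ be large enough. Run any algorithm on \eqref{rot} with a uniformly random $U$. With probability at least $3/4$, either it uses more than $\tau$ slots, or its output $x\in\Omega$ satisfies ${\rm dist}((U^\top x)_1,\cK)\le\gamma/5$.
\end{lemma}
\begin{proof}
See Section \ref{approt}.
\end{proof}

The products spanning $\cK$ need not be orthogonal, and two light sets together may span $\theta$. The next lemma shows that the order of the calls nevertheless keeps $\theta^{\otimes T}$ out of reach.

\begin{lemma}\label{lemproj}
Let $P_1,\dots,P_B$ be the orthogonal projectors onto subspaces $E_1,\dots,E_B$ of $E$, with $\|P_\alpha\theta\|^2\le1/2$ for all $\alpha$, and let $T=2B$. Then $\theta^{\otimes T}$ has distance at least $1/\sqrt2$ from the span of all products $v_1\otimes\dots\otimes v_T$ with $v_l\in E_{\alpha_l}$ and $\alpha_1\le\dots\le\alpha_T$.
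\end{lemma}
\begin{proof}
Define operators $\Pi_{t,\alpha}$ on $E^{\otimes t}$ by $\Pi_{t,B+1}=I$ and, for $\alpha\le B$,
\[
\Pi_{0,\alpha}=0,\qquad\Pi_{t,\alpha}=P_\alpha\otimes\Pi_{t-1,\alpha}+(I-P_\alpha)\otimes\Pi_{t-1,\alpha+1}.
\]
By induction they are orthogonal projectors.

We claim that for $\alpha\le B$, $\Pi_{t,\alpha}$ annihilates $v_1\otimes\dots\otimes v_t$ whenever $\alpha\le\alpha_1\le\dots\le\alpha_t\le B$. This is clear for $t=0$. For $t\ge1$, the first summand vanishes on the product by induction. If $\alpha_1=\alpha$, the second vanishes because $(I-P_\alpha)v_1=0$. Otherwise $\alpha+1\le\alpha_1\le B$, and it vanishes by induction. Hence $\Pi_{T,1}$ annihilates the whole span.

Consider a counter that in each round moves from $\alpha\le B$ to $\alpha+1$ with probability $1-\|P_\alpha\theta\|^2\ge1/2$ and otherwise stays. By the recursion, $\|\Pi_{t,\alpha}\theta^{\otimes t}\|^2$ is the probability that it gets from $\alpha$ to $B+1$ within $t$ rounds. So $\|\Pi_{T,1}\theta^{\otimes T}\|^2$ is at least the probability of $B$ or more heads in $2B$ fair tosses, which is at least $1/2$.
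\end{proof}

List the calls of a run by slots, breaking ties by agent. A \emph{light block} is an interval of this list whose pairs form a light set.

\begin{proposition}\label{prolow}
Let $(\cW,\cT)$ be attainable, and fix a design and an integer $B\ge1$. Suppose that every run with at most $4\cW$ calls and at most $4\cT$ slots either has fewer than $2B$ slots or splits into at most $B$ light blocks. Then $\kappa\le2304\,\Upsilon B^2$.
\end{proposition}
\begin{proof}
Take $T=2B$, and apply Lemma \ref{lemrot} with $\tau=4\cT$. By Markov's inequality, with probability at least $1/4$ the run has at most $4\cW$ calls and $4\cT$ slots, and $\hat x=(U^\top x)_1$ is within $\gamma/5$ of $\cK$.

On this event, the order-$T$ part of $\cK$ is either zero or contained in a span as in Lemma \ref{lemproj}. Here $E_\alpha$ is spanned by the vectors of block $\alpha$, and unused $E_\alpha$ are zero. Therefore $\|\hat x_T-\gamma\theta^{\otimes T}\|\ge\gamma/\sqrt2-\gamma/5\ge\gamma/2$. The error is always non-negative, so \eqref{Flow} gives
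\[
\epsilon\ge\frac14\cdot\frac{\lambda\gamma^2}{8(T+1)}=\frac{LD^2}{256\Upsilon(2B+1)^2}.\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{th3}:}
\begin{proof}
Each slot has between $1$ and $m$ calls. Replacing $(\cW,\cT)$ by $(\min\{\cW,m\cT\},\min\{\cW,\cT\})$, we may assume $\cT\le\cW\le m\cT$.

1) \textit{One pass is needed.} Let $\Omega=[-D/2,D/2]$. Give one uniformly random component the form $\pm8N\epsilon x/D$ with a uniformly random sign, and let the others vanish. The run on the all-zero problem calls that component with probability at most $\cW/N$. When it does not, the actual run is identical to it, and the error averaged over the sign is $4\epsilon$. So $\epsilon\ge4\epsilon(1-\cW/N)$. In particular, $\cW\ge N/2$ and $\cT\ge n/2$.

2) \textit{Proof of \eqref{lb1}.} Take $E=\R$ and $\theta=\phi_{i,j}=M_i=1$, so that $\Upsilon=2$. Let $B=\lfloor2\cT\rfloor+1\le4\cT$. Then $4\cT<2B$, and Proposition \ref{prolow} gives $\kappa\lesssim\cT^2$.

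3) \textit{Proof of \eqref{lb2}.} If $N=1$, use $\cW\ge\cT$. Otherwise let $E$ have an orthonormal basis $(\mathbf e_{i,j})$, and take
\[
\theta=N^{-1/2}\sum_{i,j}\mathbf e_{i,j},\qquad\phi_{i,j}=\sqrt N\,\mathbf e_{i,j},\qquad M_i=m\sum_j\mathbf e_{i,j}\mathbf e_{i,j}^\top.
\]
This is a design of size $m+\sqrt N$ in which every set of at most $N/2$ pairs is light. Cut the list of calls into blocks of length $\lfloor N/2\rfloor\ge N/3$. Proposition \ref{prolow} applies with $B=\lceil12\cW/N\rceil\le14\cW/N$. It gives $\cW\gtrsim N\sqrt{\kappa/(m+\sqrt N)}$, which together with part 1 is \eqref{lb2}.

4) \textit{Proof of \eqref{lb3}.} If $n=1$, use $\cW\cT^3\ge\cT^4$ and \eqref{lb1}. Otherwise put $h=\lceil n\cW/\cT\rceil$, let $E$ have an orthonormal basis consisting of $\theta$ and vectors $\mathbf e_{i,j}$, and take
\[
M_i=I,\qquad\phi_{i,j}=\theta+\sqrt{2h}\Big(\mathbf e_{i,j}-\frac1n\sum_{j'}\mathbf e_{i,j'}\Big).
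\]
This is a design of size at most $2+\sqrt{2h}\le4\sqrt{n\cW/\cT}$.

We claim that a set of at most $h$ pairs, with at most $n/2$ pairs from each agent, is light. Let $v=\sum\alpha_{i,j}\phi_{i,j}$ have coefficients supported on such a set, and let $\Sigma=\sum\alpha_{i,j}=\langle\theta,v\rangle$. Two applications of the Cauchy--Schwarz inequality give
\[
\|v\|^2=\Sigma^2+2h\sum_i\Big[\sum_j\alpha_{i,j}^2-\frac1n\Big(\sum_j\alpha_{i,j}\Big)^2\Big]\ge\Sigma^2+h\sum_{i,j}\alpha_{i,j}^2\ge2\Sigma^2,
\]
which proves the claim.

Cut the list of calls after every $h$ calls, and also after every $\lfloor n/2\rfloor$ slots. An agent makes at most one call per slot, so all blocks are light. For a run with at most $4\cW$ calls and $4\cT$ slots, their number is at most $1+4\cW/h+12\cT/n\le18\cT/n$. Proposition \ref{prolow} with $B=\lfloor18\cT/n\rfloor$ gives
\[
\kappa\lesssim\sqrt{n\cW/\cT}\,(\cT/n)^2.
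\]
Squaring proves \eqref{lb3}.
\end{proof}

\textbf{Proof of Corollary \ref{cor}:}
\begin{proof}
Inequality \eqref{lb3} implies $\cT\gtrsim n^{3/4}m^{-1/4}\sqrt\kappa$. With \eqref{lb1} and the full mode, this proves (1). For $m\le n$, the full mode also matches \eqref{lb2}, which proves (2) and (3) in that case.

Let $m>n$. The partial mode with $r=1$ proves (2). For (3), multiply $\cW$ and $\cT$ by an absolute constant so that \eqref{lb1}--\eqref{lb3} hold with constant $1$, and take $r=\max\{1,n^2\kappa/\cT^2\}$. Then $r\le\sqrt N$ because $m\cT^4\ge n^3\kappa^2$, and $r\le n^2$ because $\cT\ge\sqrt\kappa$. Hence $\Lambda(r)=\cO(\Lambda(n))$. Moreover,
\[
n\sqrt{\kappa/r}\le\cT,\qquad r^{3/2}\sqrt\kappa=\max\{\sqrt\kappa,\,n^3\kappa^2/\cT^3\}\le\cW,\qquad n\sqrt{m\kappa}\le\cW.
\]
The claim follows from Theorem \ref{th2}(2).
\end{proof}

\section{Conclusion}\label{concl}
For distributed finite sums with convex local functions, this paper determined the least IFO time and, for small $\epsilon$, the least IFO work up to constants. It also determined the trade-off between them up to double-logarithmic factors. A projection-free algorithm attains these bounds with $\cO(\kappa)$ LO calls per agent and $\tilde\cO(\sqrt\kappa)$ communication rounds. The lower bounds concern IFO calls only and use a dimension exponential in the length of the chain. The case of a non-convex $F$ is not treated, and no experiments are reported. It remains open whether the factor $\Lambda(n)$ in Corollary \ref{cor}(3) can be removed.

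\section{Appendix}\label{append}
\subsection{Proof of Proposition \ref{provar}}\label{appvar}
\begin{proof}
From $\ell_\nu\ge(4\ell_{\nu-1}-4)/5$ and $q\ge3$, we obtain
\begin{align}\label{phase}
\tau_\nu^{5/2}\le4\tau_{\nu-1}^2,\qquad\sum_{k<k_\nu}\omega_k^2\le\frac{4k_\nu^3}{3q^2(q+1)^2}\le\frac{2\tau_\nu^3}q.
\end{align}
Also $k_\nu\ge2k_{\nu-1}$, so the sets $H_\nu$ are disjoint and $\sum_\nu\tau_\nu\le2$.

1) The point $\frac{k-1}{k+1}\hat u^{k-1}+\frac2{k+1}u^{k-1}$ is a convex combination of $u^0=z,u^1,\dots,u^{k-1}$, with all weights at most $4/k$. As $y^1=\psi(z)$, convexity of the squared norm gives $\|y^k-y^1\|^2\le4\sigma^2qR/k$. Let $k$ be in phase $\nu$. Then $k\ge k_{\nu-1}$, and either $l_i=1$ or $l_i>k_{\nu-1}/2$. Therefore, for every outcome,
\[
\|y^k-y^{l_i}\|^2\le2(4+8)\sigma^2qR/k_{\nu-1}\le24\sigma^2R/\tau_{\nu-1}.
\]

If $\pi'=1$, agent $i$ averages at least $m^{-1}\beta$ independent samples. If $\pi'<1$, it uses one sample with probability $\beta/m$. In both cases its estimate has conditional variance at most $(m/\beta)L^2\|y^k-y^{l_i}\|^2$. The agents sample independently, so
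\[
\E\|\zeta^k\|^2\le\frac{24L^2\sigma^2}{\beta\tau_{\nu-1}}\E[R].
\]
By \eqref{phase}, $\tau_\nu^3/\tau_{\nu-1}\le2\tau_\nu$. Together with \eqref{bsig} and the choice of $\beta$, this gives
\[
\frac{b^2}L\sum_k\omega_k^2\E\|\zeta^k\|^2\le\frac{48L\rho^2}{\beta q}\E[R]\sum_\nu\frac{\tau_\nu^3}{\tau_{\nu-1}}\le\frac{192L\rho^2}{\beta q}\E[R]\le\frac L4\E[R].
\]

2) In a full epoch, \eqref{var2} is trivial. In a partial epoch, the points $y^l$ with $l\in H_\nu$ are determined before the snapshot draws of phase $\nu$. For $k$ in this phase, independence and \eqref{coco} give
\[
\E\|e^k\|^2\le\frac1{m^2\pi_\nu|H_\nu|}\sum_i\sum_{l\in H_\nu}\E\|\nabla f_i(y^l)-\nabla f_i(\tilde x)\|^2\le\frac{2L}{m\pi_\nu|H_\nu|}\sum_{l\in H_\nu}\E[B_l].
\]
For $l\in H_\nu$ we have $|H_\nu|\ge k_{\nu-1}/2$ and $\omega_l\ge k_{\nu-1}/(q+1)^2$, so $1/|H_\nu|\le2\omega_l/\tau_{\nu-1}^2$. Using \eqref{phase} and $\pi_\nu=\sqrt{\tau_\nu}/p$,
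\[
\frac{qb^2}L\sum_k\omega_k^2\E\|e^k\|^2\le\frac{8b^2p}m\sum_\nu\frac{\tau_\nu^{5/2}}{\tau_{\nu-1}^2}\sum_{l\in H_\nu}\omega_l\E[B_l]\le\frac{32b^2p}m\sum_l\omega_l\E[B_l].
\]
Finally, \eqref{bsig} and $64a_s^2\le mA_{s-1}$ imply $32b^2p/m\le64a_sb/m\le bA_{s-1}/a_s$.
\end{proof}

\subsection{Proof of Lemma \ref{lemrot}}\label{approt}
\begin{proof}
We reveal $U$ gradually, as in the reduction of matrix--vector algorithms to block Krylov methods in \cite{chewi}. Condition on the random bits of the algorithm and follow it for at most $\tau$ slots. It produces at most $n_0=m\lfloor\tau\rfloor+1$ points, counting queries and output. Let $\mathbf e_1$ be the first basis vector of $\R^{d'}$, and take $d'>2n_0+1$.

We maintain a known subspace $Y\subset\R^d$ on which $U$ has been revealed, starting from the span of $o\otimes\mathbf e_1$. Given the revealed information, $U$ restricted to $Y^\perp$ is a uniformly random isometry onto $(UY)^\perp$. By invariance of the Haar measure, this remains true when we reveal $Uv$ or $U^\top v$ for a known vector $v$ and enlarge $Y$ accordingly.

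In each slot, first process its query points one by one. Write a query as $x=x'+\alpha v$, where $x'\in UY$ and $v$ is a unit vector orthogonal to $UY$, chosen by a fixed rule if $\alpha=0$. Reveal $U^\top v$, which is uniform on the unit sphere of $Y^\perp$. With a fresh standard Gaussian vector $\tilde g$, and with $P_Y$ denoting orthogonal projection, put
\[
g=P_Y\tilde g+\|P_{Y^\perp}\tilde g\|\,U^\top v.
\]
Given the past, $g$ is standard Gaussian. Replace $Y$ by $Y+\R U^\top v$, which almost surely equals $Y+\R g$ and contains $U^\top x$.

After all query points of the slot are processed, add $(Q_{i,j}\otimes I)U^\top x$ to $Y$ for each call $(i,j,x)$, and reveal $U$ on these vectors. This determines all values and gradients returned in the slot, and hence the next action of the algorithm. Process the output like a query point. The dimension of $Y$ never exceeds $2n_0+1$.

Pad the vectors $g$ with unused ones to obtain $n_0$ independent standard Gaussian matrices, and let $\mathcal R\subset\R^{d'}$ be the span of all their rows. Its law is rotation invariant, so
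\[
\E\|P_{\mathcal R}\mathbf e_1\|^2\le n_0\dim(\cH)/d'.
\]
For large $d'$, we therefore have $\frac D2\|P_{\mathcal R}\mathbf e_1\|\le\gamma/5$ with probability at least $3/4$.

Let $\cK_l$ be defined like $\cK$ from the first $l$ slots. The Hessian $Q_{i,j}$ maps a product of vectors $\phi$ to a linear combination of three tensors: the same product, the product without its last factor, and the product with $\phi_{i,j}$ appended. Orders outside $\{0,\dots,T\}$ are omitted, and $o$ is the empty product. This uses the eigenvector property of the design. Hence $Q_{i,j}\cK_{l-1}\subset\cK_l$ whenever $(i,j)$ is called in slot $l$.

The space $\cH\otimes\mathcal R$ contains every $g$ and is invariant under all $Q_{i,j}\otimes I$. By induction, $Y\subset\cK_l\otimes\mathbf e_1+\cH\otimes\mathcal R$ after slot $l$. If the algorithm stops within $\tau$ slots, its output thus satisfies
\[
Z=U^\top x=\xi\mathbf e_1^\top+Z',
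\]
where $\xi\in\cK$ and the rows of $Z'$ lie in $\mathcal R$. Then $Z(\mathbf e_1-P_{\mathcal R}\mathbf e_1)$ is a multiple of $\xi$, and
\[
{\rm dist}(Z\mathbf e_1,\cK)\le\|ZP_{\mathcal R}\mathbf e_1\|\le\frac D2\|P_{\mathcal R}\mathbf e_1\|.\qedhere
\]
\end{proof}

\end{document}
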